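# The price of an unknown structural dimension in joint sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

## Summary

At a fixed distribution, the joint central subspace of a treatment and its potential outcomes can be estimated without knowing its dimension and without a linearity condition. We determine how far this holds uniformly, for the task of estimating a single vector in the subspace. The covariates are independent with a common known density and finite fourth moments. The propensity score is Lipschitz, and its average slope in a reference covariate is bounded below. Suppose that the density is smooth in the interior of its support and behaves like $z^{\alpha-1}$, $0<\alpha<2$, at its sharpest endpoint. With $n$ observations and $p$ further covariates, the minimax mean squared distance to the subspace is then of exact order $\min\{1,(p/n)^{\alpha/2},p^{2/\alpha}/n\}$. For $p\leqslant n$, uniform covariates thus give $\min\{(p/n)^{1/2},p^2/n\}$, whereas normal covariates give $p/n$. A price remains when the true dimension is one. For uniform covariates and $p\leqslant n$, an error bound that is valid in all dimensions must have squared radius of order at least $\min(p^{1/4}n^{-1/2},p^{3/2}/n)$ at every regular single-index distribution. This additional term is also sharp.

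*Some key words:* Average derivative; Honest confidence bound; Joint central subspace; Linearity condition; Minimax lower bound; Order statistic.

## 1. Introduction

Adjustment for confounding is easier to carry out and to interpret when the covariates can be replaced by a few linear combinations. Huang & Chan (2017) defined the joint central subspace, the smallest subspace that is sufficient for the treatment and for each potential outcome, and estimated its dimension and a basis from one criterion. Their Theorem 1 shows that, at a fixed distribution, the dimension is selected consistently and the basis is asymptotically normal at the rate $n^{-1/2}$. They stress two features of the method. It needs no linearity condition on the covariates and, unlike the efficiency theory of Ma & Zhu (2013), it does not take the structural dimension as given.

Pointwise results after model selection need not hold uniformly (Leeb & Pötscher, 2005), so one may ask what these two features cost. No method can recover an arbitrarily weak direction, and a meaningful comparison should not penalize its omission. We therefore ask only for one normalized vector that lies close to the subspace.

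The closest minimax results known to us are those for sliced inverse regression (Li, 1991) by Lin et al. (2021) and Huang et al. (2023). They concern recovery of a whole $d$-dimensional subspace under a linearity condition and a signal condition on every direction. The risk is of order $dp/n$ at fixed signal strength, that is, $p/n$ for each direction. Without linearity, weighted average derivatives lie in the central subspace whatever its dimension (Stoker, 1986; Newey & Stoker, 1993; Babichev & Bach, 2018). Their accuracy is known to suffer when the covariate density does not vanish on the boundary of its support (Yu, 2014). This does not give a lower bound for the subspace problem, in which the statistician may aim at any vector of the subspace and may choose that vector from the data.

In this paper we prove finite-sample lower bounds for all estimators, and match them up to constants when the structural dimension is unrestricted. We work with independent covariates of known density and a Lipschitz propensity score with a nondegenerate average slope. Uniform covariates can raise the minimax risk by a factor of order $p$ relative to normal covariates, and gamma covariates by an arbitrarily large power of $p$. We also find the exact cost of reporting an error bound that is valid in every dimension when the truth has dimension one.

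The lower bounds come from a connection with location estimation. When a density has a sharp endpoint, its location can be estimated faster than at the usual rate (Ibragimov & Has'minskii, 1981). We apply an equivariant location estimator to the covariates of a single subject. The resulting function is almost constant, yet has slope exactly one along a fixed direction. Adding it to the index moves the joint central subspace while hardly changing the distribution of the data.

## 2. Estimation of a sufficient direction

### 2·1. *Notation and model*

Let $T$ be a binary treatment, $Y(0)$ and $Y(1)$ the potential outcomes, and $Y=Y(T)$. The covariate vector $X=(X_0,Z^{\mathrm T})^{\mathrm T}$ consists of a reference covariate $X_0$ and $Z=(X_1,\ldots,X_p)^{\mathrm T}$. We observe $n$ independent copies of $(T,Y,X)$, whose law is $P$. Write $\pi(x)=\mathrm{pr}(T=1\mid X=x)$, and let $\|\cdot\|$ denote the Euclidean or operator norm.

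*Assumption* 1. Given $X$, the treatment is independent of $\{Y(0),Y(1)\}$, and $0<\pi(X)<1$.

A subspace $\mathrm{span}(B)$ is jointly sufficient if each of $T$, $Y(0)$ and $Y(1)$ is independent of $X$ given $B^{\mathrm T}X$. Under Assumption 1, this holds if and only if the law of $W=(T,Y)$ given $X$ depends only on $B^{\mathrm T}X$. The joint central subspace $\mathcal S(P)$ is the intersection of all such subspaces, and its dimension is the structural dimension.

*Assumption* 2. The variables $X_0,\ldots,X_p$ are independent, with a common known density $f$ and a finite fourth moment. One of the following holds.

(a) The density is absolutely continuous on $\mathbb R$, is positive exactly on an open interval, and has finite Fisher information. In this case we set $\alpha=2$.

(b) The density is positive and continuously differentiable on $(0,a)$, where $a\leqslant\infty$, and zero elsewhere. For some $0<\alpha<2$, some $K\geqslant1$ and all $0<\epsilon\leqslant1$,
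$$
\mathrm{pr}(X_1\leqslant\epsilon)\geqslant\epsilon^\alpha/K,\qquad
\mathrm{pr}\{\min(X_1,a-X_1)\leqslant\epsilon\}\leqslant K\epsilon^\alpha,\qquad
\int_{\epsilon<z<a-\epsilon}\frac{f'(z)^2}{f(z)}\,\mathrm dz\leqslant K\epsilon^{\alpha-2}.
$$

The uniform, exponential and half-normal densities satisfy (b) with $\alpha=1$. A gamma density with shape $\alpha<2$ satisfies (b) with that value of $\alpha$.

Fix a constant $L$. Let $\mathcal P$ be the set of laws satisfying Assumptions 1 and 2 for which
$$
|\pi(x)-\pi(x')|\leqslant 2L^2\|x-x'\|,\qquad E\{\partial_0\pi(X)\}\geqslant 1/L, \tag{1}
$$
where $\partial_j$ denotes differentiation in $x_j$. The structural dimension is unrestricted. If $v$ is orthogonal to a jointly sufficient subspace, the distributional derivative of $\pi$ along $v$ vanishes. Since $\mathcal S(P)$ is an intersection of finitely many such subspaces,
$$
\nabla\pi(X)\in\mathcal S(P)\quad\text{almost surely}. \tag{2}
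$$
By (1) and (2), $\mathcal S(P)$ contains a vector whose reference coefficient is one.

An estimator is any statistic $\hat b\in\mathbb R^{p+1}$ with $\hat b_0=1$. An example is the first column of an estimated basis in the local coordinates of Ma & Zhu (2013) and Huang & Chan (2017). The loss is
$$
\mathrm{dist}^2\{\hat b,\mathcal S(P)\}=\min_{v\in\mathcal S(P)}\|\hat b-v\|^2 .
$$
It charges only for the component of $\hat b$ outside the subspace.

Our lower bounds hold near every law of the following kind.

DEFINITION 1. *A law $P_0$ satisfying Assumptions 1 and 2 is a regular single-index law if $W$ given $X=x$ has density $g(w\mid b^{\mathrm T}x)$ with respect to a probability measure $\nu$, where $b_0=1$, $\|b\|\leqslant L$, and the following hold. For every $u\in\mathbb R$, $g(\cdot\mid u)$ is a density, twice differentiable in $u$, with $g\geqslant1/L$, $|\partial_ug|\leqslant L$ and $|\partial_u^2g|\leqslant L$. Moreover, $E\{\partial_0\pi(X)\}\geqslant2/L$.*

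Such a law belongs to $\mathcal P$ and has $\mathcal S(P_0)=\mathrm{span}(b)$. For an example, let $G(u)=1/2+(\tanh u)/4$, and let $T$, $Y(0)$ and $Y(1)$ be conditionally independent Bernoulli variables with mean $G(X_0)$. This law is regular if $L\geqslant\max[4,2/E\{G'(X_0)\}]$, which we assume throughout. At this law, the information matrix of Ma & Zhu (2013) for known dimension one is a fixed positive multiple of $I_p$. The corresponding bound on the total variance is of order $p/n$.

### 2·2. *The minimax rate*

For $k\geqslant1$ and $x>0$, define
$$
\omega_k(x)=\min\{1,\;x^{\alpha/2},\;k^{2/\alpha-1}x\}.
$$
The symbols $c$ and $C$ denote positive constants that depend only on $f$ and $L$, and in § 3 also on the confidence level.

THEOREM 1. *Under Assumptions 1 and 2, for all $n\geqslant1$ and $p\geqslant6$,*
$$
c\,\omega_p(p/n)\leqslant\inf_{\hat b}\sup_{P\in\mathcal P}E_P\big[\mathrm{dist}^2\{\hat b,\mathcal S(P)\}\big]\leqslant C\,\omega_p(p/n).
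$$

For $\alpha<2$, the rate is $(p/n)^{\alpha/2}$ when $p\leqslant n\leqslant p^{1+2/\alpha}$. The risk is proportional to $1/n$ only for larger samples, and its constant is then of order $p^{2/\alpha}$. The lower bound is a consequence of the following local result.

THEOREM 2. *Let $P_0$ be a regular single-index law, and let $k$ be an integer with $3\leqslant k\leqslant p/2$. For every $n$ and every estimator $\hat b$, there is a $P\in\mathcal P$ with structural dimension at most $k$ and $\chi^2(P,P_0)\leqslant3k\log(p/k)/n$ such that*
$$
E_P\big[\mathrm{dist}^2\{\hat b,\mathcal S(P)\}\big]\geqslant c\,\omega_k\{k\log(p/k)/n\}.
$$

Here $\chi^2$ is the chi-squared divergence for one observation. All proofs are in the Supplementary Material.

*Remark* 1. For uniform covariates and $n\geqslant k^3\log(p/k)$, the bound in Theorem 2 is $ck^2\log(p/k)/n$. It is of larger order than $p/n$ already when $k$ is of order $p^{1/2}$.

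*Remark* 2. To see the mechanism, take uniform covariates and replace the index $X_0$ by $X_0+\eta\min(X_1,\ldots,X_k)$, with $\eta$ small. Every vector $v$ of the new joint central subspace satisfies $v_1+\cdots+v_k=\eta v_0$. The old index is therefore at squared distance at least $\eta^2/(k+\eta^2)$ from the new subspace. However, the added term has mean square only of order $\eta^2/k^2$.

### 2·3. *An estimator attaining the bound*

We use the classical integration-by-parts form of a weighted average derivative (Stoker, 1986). For $0<q\leqslant1$, in case (b) of Assumption 2 let $\epsilon=(q/K)^{1/\alpha}/2$ and
$$
\zeta(z)=\min\big[1,\{\min(z,a-z)/\epsilon-1\}_+\big].
$$
In case (a) let $\zeta=1$. In both cases put $s=-(\zeta f)'/f$. For a tuning value $0<x\leqslant1$, the estimator is computed as follows.

*Step* 1. If $x^{\alpha/2}\leqslant p^{2/\alpha-1}x$, take $q=x^{\alpha/2}$ and $\xi_j(X)=s(X_j)$ $(j=0,\ldots,p)$. Otherwise, take $q=1/\{4L^3(p+1)\}$ and $\xi_j(X)=s(X_j)\prod_{l\neq j}\zeta(X_l)$.

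*Step* 2. Let $\hat\theta$ be the sample mean of $T\xi(X)$, where $\xi=(\xi_0,\ldots,\xi_p)^{\mathrm T}$.

*Step* 3. Set $\hat b_0=1$ and $\hat b_j=\hat\theta_j/\max\{\hat\theta_0,1/(2L)\}$ $(j=1,\ldots,p)$.

PROPOSITION 1. *For every $P\in\mathcal P$ there is a $\theta^*\in\mathcal S(P)$, with $\theta_0^*\geqslant1/(2L)$ and $\|\theta^*\|\leqslant2L^2$, such that*
$$
\|E(T\xi)-\theta^*\|^2\leqslant C\omega_p(x),\qquad \|E(\xi\xi^{\mathrm T})\|\leqslant C\omega_p(x)/x .
$$

For $p\leqslant n$, the choice $x=p/n$ attains the rate in Theorem 1. The first option in Step 1 trims each covariate separately and accepts a bias outside the subspace. The second trims all covariates together and has no such bias.

## 3. Error bounds valid in every dimension

### 3·1. *A lower bound at single-index laws*

The least favourable laws in § 2 may have a large structural dimension, while in practice the selected dimension is often one. We now show that such laws limit inference even when the single-index model is true. Following the terminology of Li (1989), call a pair of statistics $(\hat b,\hat\rho)$ honest at level $1-\gamma$ if
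$$
\inf_{P\in\mathcal P}\mathrm{pr}_P\big[\mathrm{dist}\{\hat b,\mathcal S(P)\}\leqslant\hat\rho\big]\geqslant1-\gamma .
$$

THEOREM 3. *Let $6\leqslant p\leqslant n$ and $0<\gamma<1/3$. If $(\hat b,\hat\rho)$ is honest at level $1-\gamma$, then at every regular single-index law $P_0$,*
$$
\mathrm{pr}_{P_0}\big\{\hat\rho^2\geqslant c\,\omega_p(p^{1/2}/n)\big\}\geqslant1-3\gamma .
$$

### 3·2. *Attainment*

An honest radius must also cover the actual error of $\hat b$. The next theorem shows that nothing more is needed. We use the method of Robins & van der Vaart (2006), in which the loss of a preliminary estimator is estimated from independent data.

Let $\hat b$ be independent of the $n$ observations, as can be arranged by sample splitting. Construct $\xi$ as in Step 1 with $x=p^{1/2}/n$. Let $H_i$ be the value of $T(\xi-\xi_0\hat b)$ for subject $i$, and define
$$
U=\frac1{n(n-1)}\sum_{i\neq l}H_i^{\mathrm T}H_l,\qquad \hat\rho^2=C_0\{U_++\omega_p(p^{1/2}/n)\}. \tag{3}
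$$

THEOREM 4. *Let $6\leqslant p\leqslant n$ and $0<\gamma<1$, and let $\hat b$ be any estimator that is independent of the sample and satisfies $\|\hat b\|\leqslant4L^3$. For a constant $C_0$ depending only on $f$, $L$ and $\gamma$, the pair $(\hat b,\hat\rho)$ given by (3) is honest at level $1-\gamma$. At every $P\in\mathcal P$ with structural dimension one,*
$$
E_P(\hat\rho^2)\leqslant C\Big(E_P\big[\mathrm{dist}^2\{\hat b,\mathcal S(P)\}\big]+\omega_p(p^{1/2}/n)\Big).
$$

*Remark* 3. The additional term is at most $p^{2/\alpha-1/2}/n$, with equality when $n\geqslant p^{2/\alpha+1/2}$. It is therefore $O(p/n)$ uniformly in $n$ and $p$ if and only if $\alpha\geqslant4/3$. For uniform covariates and $n\geqslant p^{5/2}$, any procedure that reports a squared radius of order $p/n$ at a regular single-index law fails to be honest once $p$ is large.

## 4. Examples

Table 1 evaluates the rates for four values of $\alpha$. In each case the covariates are independent and have exponential or lighter tails, so the differences are due to the boundary behaviour of the density.

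Table 1. *Orders of the minimax risk and of the additional squared radius, for $6\leqslant p\leqslant n$*

| Covariate distribution | $\alpha$ | Minimax risk | Additional squared radius |
|---|---|---|---|
| Normal, logistic | $2$ | $p/n$ | $p^{1/2}/n$ |
| $\chi^2_3$ | $3/2$ | $\min\{(p/n)^{3/4},\,p^{4/3}/n\}$ | $\min(p^{3/8}n^{-3/4},\,p^{5/6}/n)$ |
| Uniform, exponential | $1$ | $\min\{(p/n)^{1/2},\,p^{2}/n\}$ | $\min(p^{1/4}n^{-1/2},\,p^{3/2}/n)$ |
| $\chi^2_1$ | $1/2$ | $\min\{(p/n)^{1/4},\,p^{4}/n\}$ | $\min(p^{1/8}n^{-1/4},\,p^{7/2}/n)$ |

## 5. Discussion

Our results do not contradict Theorem 1 of Huang & Chan (2017), which concerns a fixed distribution. They limit its uniform extensions. For normal covariates, one sufficient direction can be found at the rate $p/n$ whatever the structural dimension. For independent covariates with a sharp endpoint, no method can achieve this. Hall & Li (1993) showed that the linearity condition holds approximately for most low-dimensional projections, but the subspaces used here are special and their dimension grows with $p$. The bounds concern the subspace, and we make no claim about the average treatment effect.

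The lower bounds remain valid when $f$ is unknown or the covariate model is enlarged. The upper bounds use both independence and knowledge of $f$. We have not determined the exact rate when the structural dimension is known to be at most $k=o(p)$, for which Theorem 2 gives only a lower bound.

## Supplementary material

### S1. *Construction of the perturbations*

We use two standard inequalities for a function $\Phi$ of independent variables (Boucheron et al., 2013, §§ 3.1 and 6.1). The Efron–Stein inequality states that $\mathrm{var}(\Phi)\leqslant\sum_jE(\Phi-\Phi_j)^2$ whenever $\Phi_j$ does not depend on the $j$th variable. The bounded differences inequality states that $E\exp\{\lambda(\Phi-E\Phi)\}\leqslant\exp(\lambda^2\sum_jc_j^2/8)$ if changing the $j$th variable changes $\Phi$ by at most $c_j$. We also use the elementary bounds
$$
\omega_k(\lambda x)\geqslant\lambda\omega_k(x)\quad(0<\lambda\leqslant1),\qquad \omega_k(x)\geqslant\min(1,x),\qquad \omega_{\lfloor p/2\rfloor}(x)\geqslant c\,\omega_p(x). \tag{S1}
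$$

LEMMA S1. *Let $k\geqslant3$ and $0<x\leqslant1$. There are a number $\eta>0$ with $ck\omega_k(x)\leqslant\eta^2\leqslant k$, and symmetric $1$-Lipschitz functions $t_l:\mathbb R^l\to\mathbb R$ $(l=k-1,k)$, such that*
$$
t_l(z_1+u,\ldots,z_l+u)=t_l(z_1,\ldots,z_l)+\eta u\qquad(u\in\mathbb R). \tag{S2}
$$
*Moreover, if $t=t_k(X_1,\ldots,X_k)$ and $t^{(j)}$ is $t_{k-1}$ evaluated at the same variables with $X_j$ deleted, then*
$$
E(t-t^{(j)})^2\leqslant x/k,\qquad E(t^2)\leqslant x,\qquad E\{(t^{(j)})^2\}\leqslant3x,\qquad E(t^4)\leqslant81x^2. \tag{S3}
$$

*Proof.* Put $\Delta_j=t^{(j)}-t$ and $V=\sum_{j=1}^k\Delta_j^2$. We first construct the functions so that $E(t)=0$ and $E(V^2)\leqslant x^2$.

In case (a), let $t_l$ be $\eta$ times the mean of its arguments, centred at $E(X_1)$. Take $\eta^2=c_1kx$ with $c_1\leqslant1/2$, so that both functions are $1$-Lipschitz. Then
$$
V=\frac{\eta^2}{(k-1)^2}\sum_{j=1}^k(X_j-\bar X)^2\leqslant\frac{\eta^2}{(k-1)^2}\sum_{j=1}^k\{X_j-E(X_1)\}^2 .
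$$
By Minkowski's inequality, $E(V^2)\leqslant x^2$ if $c_1$ is small enough.

In case (b), let $r=\max(1,\lfloor kx^{\alpha/2}/3\rfloor)$ and $q=r/k\leqslant1/3$. Let $t_l$ be $\eta$ times the mean of the $r$ smallest arguments, minus a constant. The constant is the same for both values of $l$ and is chosen so that $E(t)=0$. Property (S2) is immediate. The mean of the $r$ smallest arguments is the minimum of the means over all subsets of size $r$, so $t_l$ is $\eta r^{-1/2}$-Lipschitz.

Let $X_{(r+1)}$ be the $(r+1)$th smallest of $X_1,\ldots,X_k$. Then $\Delta_j=(\eta/r)(X_{(r+1)}-X_j)_+$. At most $r$ of these terms are nonzero and $X_j\geqslant0$, so
$$
V\leqslant\eta^2X_{(r+1)}^2/r .
$$
The quantile function $Q$ of $f$ satisfies $Q(v)\leqslant(Kv)^{1/\alpha}$ for $v\leqslant1/K$, by Assumption 2. It also satisfies $Q(v)^4\leqslant E(X_1^4)/(1-v)$, by Markov's inequality. Hence $Q(v)^4\leqslant Cv^\beta/(1-v)$ on $(0,1)$, where $\beta=4/\alpha$. Since $X_{(r+1)}$ is distributed as $Q$ evaluated at a $\mathrm{Be}(r+1,k-r)$ variable,
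$$
E(X_{(r+1)}^4)\leqslant C\,\frac{k}{k-r-1}\,\frac{\Gamma(r+1+\beta)\Gamma(k)}{\Gamma(r+1)\Gamma(k+\beta)}\leqslant C_1^2q^{4/\alpha}
$$
for a constant $C_1$. Set
$$
\eta^2=k\min(q,\;xq^{1-2/\alpha}/C_1).
$$
Then $\eta^2\leqslant r$, which gives the Lipschitz property, and $E(V^2)\leqslant x^2$. We always have $q\geqslant x^{\alpha/2}/6$. Also, either $q\leqslant x^{\alpha/2}$ or $q=1/k$, and in both cases $xq^{1-2/\alpha}\geqslant\omega_k(x)$. Thus $\eta^2\geqslant ck\omega_k(x)$.

It remains to deduce (S3). By symmetry, $E(\Delta_j^2)=E(V)/k\leqslant x/k$. The Efron–Stein inequality gives $E(t^2)\leqslant E(V)\leqslant x$, and the triangle inequality gives the third bound. The number $y=\{E(t^4)\}^{1/2}$ is finite because $t_k$ is Lipschitz. Applying the Efron–Stein inequality to $t^2$ gives
$$
y^2\leqslant x^2+E\Big\{\sum_j\Delta_j^2(2t+\Delta_j)^2\Big\}\leqslant x^2+8E(t^2V)+2E(V^2)\leqslant3x^2+8xy,
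$$
so $y\leqslant9x$. $\square$

Fix a regular single-index law $P_0$, with $b=(1,b_Z^{\mathrm T})^{\mathrm T}$, and write any estimator as $\hat b=b+(0,\hat c^{\mathrm T})^{\mathrm T}$. For $h:\mathbb R^p\to\mathbb R$, let $P_h$ be the law with the same covariate distribution under which $W$ given $X$ has density $g\{w\mid b^{\mathrm T}X+h(Z)\}$. Because $g\geqslant1/L$, both treatment arms have positive conditional probability. Assumption 1 then holds if we take $T$, $Y(0)$ and $Y(1)$ to be conditionally independent, with the conditional laws determined by this density.

LEMMA S2. (i) *If $h$ is $1$-Lipschitz and $E(h^2)\leqslant L^{-4}$, then $P_h\in\mathcal P$.*

(ii) *For all $h$ and $h'$, $\chi^2(P_h,P_{h'})\leqslant L^3E(h-h')^2$.*

(iii) *Suppose that $h(z+uy)=h(z)+u\lambda$ for all $z$ and $u$, where $0\neq y\in\mathbb R^p$ and $\lambda\in\mathbb R$. Then $v=(-b_Z^{\mathrm T}y-\lambda,\;y^{\mathrm T})^{\mathrm T}$ is orthogonal to $\mathcal S(P_h)$, and*
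$$
|y^{\mathrm T}\hat c-\lambda|\leqslant(\|b\|\,\|y\|+|\lambda|)\,\mathrm{dist}\{\hat b,\mathcal S(P_h)\}. \tag{S4}
$$

*Proof.* The propensity score under $P_h$ is $\varphi\{b^{\mathrm T}x+h(z)\}$, where $\varphi(u)=\int_{T=1}g(w\mid u)\,\mathrm d\nu(w)$ satisfies $|\varphi'|\leqslant L$ and $|\varphi''|\leqslant L$. Its Lipschitz constant is at most $L(L+1)\leqslant2L^2$. Its average slope in $x_0$ is at least $2/L-LE|h|\geqslant1/L$. This proves (i). Part (ii) follows from $|\partial_ug|\leqslant L$ and $g\geqslant1/L$.

For (iii), the function $b^{\mathrm T}x+h(z)$ is constant along $v$, so the orthogonal complement of $v$ is jointly sufficient. Finally, $v^{\mathrm T}\hat b=y^{\mathrm T}\hat c-\lambda$ and $\|v\|\leqslant\|b\|\,\|y\|+|\lambda|$. $\square$

The last calculation, with $y=\hat c$ and $\lambda=0$, also shows that any two vectors with $\hat b_0=b_0=1$ satisfy
$$
\|\hat b-b\|\leqslant\|b\|\,\mathrm{dist}\{\hat b,\mathrm{span}(b)\}. \tag{S5}
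$$

### S2. *Proof of Theorem 2*

The estimator must give the active covariates total weight close to $\eta$ and the inactive covariates little weight, although it cannot tell which are active. We formalize this by a coordinatewise change of measure of the kind used by Brown & Low (1996).

Apply Lemma S1 with
$$
x=\min\{1/(3L^4),\;k\log(p/k)/(L^3n)\}.
$$
For $I\subset\{1,\ldots,p\}$ of size $k-1$ or $k$, let $h_I(z)=t_{|I|}(z_j:j\in I)$. Write $P_I=P_{h_I}$, and let $E_I$ denote expectation for a sample from $P_I$. By (S3) and Lemma S2, $P_I\in\mathcal P$ and $\chi^2(P_I,P_0)\leqslant3L^3x\leqslant3k\log(p/k)/n$.

Lemma S2(iii) applies with $\lambda=0$ to every nonzero $y$ supported outside $I$. By (S2), it also applies with $\lambda=\eta$ to the indicator vector of $I$. This gives $p-|I|+1$ linearly independent vectors orthogonal to $\mathcal S(P_I)$, so the structural dimension is at most $|I|\leqslant k$.

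Let $R$ be the largest risk of $\hat b$ over these finitely many laws; we may suppose that $R<\infty$. Take $y$ in (S4) to be the restriction of $\hat c$ to the complement of $I$. This gives
$$
\sum_{j\notin I}E_I(\hat c_j^2)\leqslant L^2R\qquad(|I|=k-1). \tag{S6}
$$
Next take $y$ to be the indicator vector of $J$ and use $\eta\leqslant k^{1/2}$. This gives
$$
\sum_{j\in J}E_J(\hat c_j)\geqslant\eta-2L(kR)^{1/2}\qquad(|J|=k). \tag{S7}
$$
If $J=I\cup\{j\}$ with $j\notin I$, then (S3) and Lemma S2(ii) give
$$
1+\chi^2(P_J^n,P_I^n)\leqslant\exp(nL^3x/k)\leqslant p/k .
$$
By the Cauchy–Schwarz inequality, $E_J(\hat c_j)\leqslant\{(p/k)E_I(\hat c_j^2)\}^{1/2}$.

Now average over all pairs $(I,j)$ with $|I|=k-1$ and $j\notin I$. This is the same as averaging over all pairs $(J,j)$ with $|J|=k$ and $j\in J$. By (S6), the average of $E_I(\hat c_j^2)$ is at most $L^2R/(p-k+1)\leqslant2L^2R/p$. Jensen's inequality and (S7) therefore yield
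$$
\{\eta-2L(kR)^{1/2}\}/k\leqslant(2L^2R/k)^{1/2}.
$$
Hence $\eta\leqslant4L(kR)^{1/2}$, and $R\geqslant\eta^2/(16L^2k)\geqslant c\,\omega_k(x)$. The theorem follows from (S1). $\square$

### S3. *Proofs of Proposition 1 and Theorem 1*

*Proof of Proposition* 1. In case (b), $\zeta=1$ except on a set of probability at most $K(2\epsilon)^\alpha=q$. Moreover, $|\zeta'|\leqslant1/\epsilon$, and $\zeta$ vanishes within distance $\epsilon$ of the boundary. Since $s=-\zeta'-\zeta f'/f$, Assumption 2 gives
$$
E(1-\zeta)\leqslant q,\qquad E|\zeta'|\leqslant Cq^{1-1/\alpha},\qquad E(s^2)\leqslant Cq^{1-2/\alpha}, \tag{S8}
$$
where the functions are evaluated at $X_1$. These bounds are immediate in case (a). The function $\zeta f$ is absolutely continuous on $\mathbb R$, and both it and its derivative are integrable. Integration by parts therefore gives $E(s\phi)=E(\zeta\phi')$ for every bounded Lipschitz function $\phi$. In particular, $E(s)=0$ and $|E(s\zeta)|\leqslant E|\zeta'|$.

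For the first option in Step 1, $E(T\xi_j)=E\{\zeta(X_j)\partial_j\pi(X)\}$. Take $\theta^*=E\{\nabla\pi(X)\}$. By (1) and (2), $\theta^*\in\mathcal S(P)$, $\theta^*_0\geqslant1/L$ and $\|\theta^*\|\leqslant2L^2$. The Cauchy–Schwarz inequality gives
$$
\|E(T\xi)-\theta^*\|^2\leqslant E\{(1-\zeta)^2\}\,E(\|\nabla\pi\|^2)\leqslant4L^4q .
$$
By independence, $E(\xi\xi^{\mathrm T})=E(s^2)I_{p+1}$. Both claims follow, because $q=\omega_p(x)$ and $q^{1-2/\alpha}=\omega_p(x)/x$.

For the second option, take
$$
\theta^*=E(T\xi)=E\Big\{\nabla\pi(X)\prod_{l=0}^p\zeta(X_l)\Big\}\in\mathcal S(P).
$$
Then $\|\theta^*\|\leqslant2L^2$ and $\theta_0^*\geqslant1/L-2L^2(p+1)q=1/(2L)$. The diagonal entries of $E(\xi\xi^{\mathrm T})$ are at most $E(s^2)$, and the other entries lie between $0$ and $\{E(s\zeta)\}^2$. By (S8),
$$
\|E(\xi\xi^{\mathrm T})\|\leqslant Cq^{1-2/\alpha}+Cpq^{2-2/\alpha}\leqslant Cp^{2/\alpha-1}=C\omega_p(x)/x. \qquad\square
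$$

*Proof of Theorem* 1. The lower bound follows from Theorem 2 with $k=\lfloor p/2\rfloor$ and from (S1). If $p>n$, the estimator $(1,0,\ldots,0)^{\mathrm T}$ has loss at most $1=\omega_p(p/n)$. If $p\leqslant n$, take $x=p/n$ in Proposition 1. Then
$$
E\|\hat\theta-\theta^*\|^2\leqslant C\omega_p(x)+\frac{p+1}{n}\|E(\xi\xi^{\mathrm T})\|\leqslant C\omega_p(p/n).
$$
The vector $b^*=\theta^*/\theta^*_0$ lies in $\mathcal S(P)$, and the estimator in Step 3 satisfies $\|\hat b-b^*\|\leqslant(2L+8L^4)\|\hat\theta-\theta^*\|$. $\square$

### S4. *Proof of Theorem 3*

We compare $P_0$ with a mixture over random signs, as in nonparametric testing (Ingster & Suslina, 2003). Apply Lemma S1 with $k=\lfloor p/2\rfloor$ and $x=c_2p^{1/2}/n$, where $c_2\leqslant L^{-4}$ is chosen below. Since $p\leqslant n$,
$$
x\leqslant c_2,\qquad nx^2\leqslant c_2^2,\qquad n^2x^2/k\leqslant3c_2^2 . \tag{S9}
$$

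For $\sigma\in\{-1,1\}^k$, let $I_\sigma$ contain $2j$ if $\sigma_j=1$ and $2j-1$ if $\sigma_j=-1$ $(j=1,\ldots,k)$. Define
$$
h_\sigma(z)=\{t_k(z_j:j\in I_\sigma)-t_k(z_j:j\in I_{-\sigma})\}/2,\qquad P_\sigma=P_{h_\sigma}.
$$
The function $h_\sigma$ is $1$-Lipschitz, with $E(h_\sigma^2)\leqslant x$ and $E(h_\sigma^4)\leqslant81x^2$. In particular, $P_\sigma\in\mathcal P$. Apply (S4) with $\hat b=b$, $\lambda=\eta$, and $y$ equal to the difference of the indicator vectors of $I_\sigma$ and $I_{-\sigma}$. This gives
$$
\mathrm{dist}\{b,\mathcal S(P_\sigma)\}\geqslant\delta,\qquad\delta=\eta/(3Lk^{1/2}). \tag{S10}
$$

We claim that, if $c_2$ is small enough, the total variation distance between $2^{-k}\sum_\sigma P_\sigma^n$ and $P_0^n$ is at most $\gamma$.

First we linearize. Let $\tilde h_\sigma$ be $h_\sigma$ truncated to $[-1/(2L^2),1/(2L^2)]$. Write $g$ and $\dot g$ for $g(w\mid u)$ and $\partial_ug(w\mid u)$ at $u=b^{\mathrm T}X$, so that $\int\dot g\,\mathrm d\nu=0$ and $|\dot g|\leqslant L^2g$. Let $\tilde P_\sigma$ be the law under which $W$ given $X$ has density $g+\tilde h_\sigma\dot g$. Since $|h_\sigma-\tilde h_\sigma|\leqslant2L^2h_\sigma^2$, Taylor's theorem shows that the conditional densities under $P_\sigma$ and $\tilde P_\sigma$ differ by at most $Ch_\sigma^2$. The first of these densities is at least $1/L$, so the squared Hellinger distance between the two laws is at most $CE(h_\sigma^4)\leqslant Cx^2$. By (S9), the total variation distance between $P_\sigma^n$ and $\tilde P_\sigma^n$ is at most $C(nx^2)^{1/2}\leqslant Cc_2$.

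Next we remove the dependence on $b$. Let $M_\sigma$ be the law of $(Z,D)$, where $D\in\{-1,1\}$ and $E(D\mid Z)=L^2\tilde h_\sigma(Z)$. Let $M_0$ be the corresponding law with $E(D\mid Z)=0$. Given $(Z,D)$, draw $X_0$ from $f$ and then $W$ from the density $g+D\dot g/L^2$. This randomization does not involve $\sigma$, and it maps $M_\sigma$ to $\tilde P_\sigma$ and $M_0$ to $P_0$. It therefore suffices to compare $\bar M=2^{-k}\sum_\sigma M_\sigma^n$ with $M_0^n$. We have
$$
1+\chi^2(\bar M,M_0^n)=4^{-k}\sum_{\sigma,\sigma'}\{1+L^4E(\tilde h_\sigma\tilde h_{\sigma'})\}^n . \tag{S11}
$$

The law of $Z$ is unchanged when $X_{2j-1}$ and $X_{2j}$ are exchanged. Hence $E(\tilde h_\sigma\tilde h_{\sigma'})=\kappa(\sigma\sigma')$ for a function $\kappa$, where the product is taken coordinatewise. Expand
$$
\kappa(\sigma)=\sum_{A\subset\{1,\ldots,k\}}a_A\prod_{j\in A}\sigma_j,\qquad
a_A=E\Big\{\Big(2^{-k}\sum_\sigma\tilde h_\sigma\prod_{j\in A}\sigma_j\Big)^2\Big\}\geqslant0 .
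$$
Since $\tilde h_{-\sigma}=-\tilde h_\sigma$, we have $a_\emptyset=0$, so $\kappa$ has mean zero under uniform signs. Let $\sigma^{j}$ denote $\sigma$ with its $j$th sign reversed. As the coefficients are nonnegative, reversing the $j$th sign changes $\kappa$ by at most
$$
2\sum_{A\ni j}a_A=\tfrac12E(\tilde h_\sigma-\tilde h_{\sigma^j})^2\leqslant\tfrac12E(h_\sigma-h_{\sigma^j})^2\leqslant2x/k .
$$
The last inequality holds because, by (S3), replacing one argument of $t_k$ by an independent copy changes it by at most $2(x/k)^{1/2}$ in $L_2$ norm. The bounded differences inequality, (S9) and (S11) now give
$$
1+\chi^2(\bar M,M_0^n)\leqslant2^{-k}\sum_\sigma\exp\{nL^4\kappa(\sigma)\}\leqslant\exp\{L^8n^2x^2/(2k)\}\leqslant\exp(3L^8c_2^2/2).
$$
This proves the claim.

Finally, let $\mathcal A$ be the event that $\hat\rho<\delta/(2L)$ and $\mathrm{dist}\{\hat b,\mathrm{span}(b)\}\leqslant\hat\rho$. On $\mathcal A$, (S5) gives $\|\hat b-b\|<\delta/2$. By (S10), $\mathrm{dist}\{\hat b,\mathcal S(P_\sigma)\}>\delta/2>\hat\rho$ for every $\sigma$. Honesty implies that $\mathcal A$ has probability at most $\gamma$ under each $P_\sigma$, and hence at most $2\gamma$ under $P_0$. Honesty at $P_0$ then gives $\mathrm{pr}_{P_0}\{\hat\rho<\delta/(2L)\}\leqslant3\gamma$. By Lemma S1 and (S1), $\delta^2\geqslant c\,\omega_p(p^{1/2}/n)$. $\square$

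### S5. *Proof of Theorem 4*

Condition on $\hat b$, and write $\omega=\omega_p(p^{1/2}/n)$. Let $\theta^*$ be as in Proposition 1, and put $b^*=\theta^*/\theta_0^*\in\mathcal S(P)$, so that $\|b^*\|\leqslant4L^3$. The linear map $v\mapsto v-v_0\hat b$ has norm at most $1+4L^3$ and sends $\theta^*$ to $\theta_0^*(b^*-\hat b)$. By Proposition 1, the mean $\mu$ and covariance matrix $\Sigma$ of $H_i$ therefore satisfy
$$
\|\mu-\theta_0^*(b^*-\hat b)\|^2\leqslant C\omega,\qquad\|\Sigma\|\leqslant Cn\omega/p^{1/2}. \tag{S12}
$$
Hence $E(U)=\|\mu\|^2$ and
$$
\mathrm{var}(U)=\frac{4\mu^{\mathrm T}\Sigma\mu}{n}+\frac{2\,\mathrm{tr}(\Sigma^2)}{n(n-1)}\leqslant C(\omega\|\mu\|^2+\omega^2). \tag{S13}
$$
By Chebyshev's inequality, $U\geqslant\|\mu\|^2/2-C\omega$ with probability at least $1-\gamma$. On this event, (S12) and $\theta_0^*\geqslant1/(2L)$ give
$$
\mathrm{dist}^2\{\hat b,\mathcal S(P)\}\leqslant\|\hat b-b^*\|^2\leqslant C(\|\mu\|^2+\omega)\leqslant C_0(U_++\omega)
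$$
for a suitable $C_0$. This proves honesty.

If the structural dimension is one, then $\mathcal S(P)=\mathrm{span}(b^*)$. By (S5) and (S12), $\|\mu\|^2\leqslant C[\mathrm{dist}^2\{\hat b,\mathcal S(P)\}+\omega]$. By (S13), $E(U_+)\leqslant C(\|\mu\|^2+\omega)$. Averaging over $\hat b$ completes the proof. $\square$

## References

Babichev, D. & Bach, F. (2018). Slice inverse regression with score functions. *Electron. J. Statist.* **12**, 1507–43.

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities*. Oxford: Oxford University Press.

Brown, L. D. & Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–35.

Hall, P. & Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* **21**, 867–89.

Huang, D., Tian, S. & Lin, Q. (2023). On the structural dimension of sliced inverse regression. *arXiv*: 2305.04340.

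Huang, M.-Y. & Chan, K. C. G. (2017). Joint sufficient dimension reduction and estimation of conditional and average treatment effects. *Biometrika* **104**, 583–96.

Ibragimov, I. A. & Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. New York: Springer.

Ingster, Yu. I. & Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

Leeb, H. & Pötscher, B. M. (2005). Model selection and inference: Facts and fiction. *Economet. Theory* **21**, 21–59.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* **17**, 1001–8.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction (with Discussion). *J. Am. Statist. Assoc.* **86**, 316–42.

Lin, Q., Li, X., Huang, D. & Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.* **49**, 1–20.

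Ma, Y. & Zhu, L. (2013). Efficient estimation in sufficient dimension reduction. *Ann. Statist.* **41**, 250–68.

Newey, W. K. & Stoker, T. M. (1993). Efficiency of weighted average derivative estimators and index models. *Econometrica* **61**, 1199–223.

Robins, J. M. & van der Vaart, A. W. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34**, 229–53.

Stoker, T. M. (1986). Consistent estimation of scaled coefficients. *Econometrica* **54**, 1461–81.

Yu, P. (2014). A note on average derivative estimation. Working paper, University of Auckland.
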